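# Amenability and the Soundness of d-Separation in Dynamic Probabilistic Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

K. Rückschloß and F. Weitkämper [2] use d-separation to infer independence between definable sets of random variables in open universe probabilistic logic programs. These sets can be infinite, while the classical soundness theorem concerns finite networks. We study programs in which a population evolves by local rules in discrete time, with finitely many Boolean variables per individual and time step. Suppose that the population is a Cayley graph of a finitely generated group Γ, that time is two-sided infinite, and that rules and sets are invariant under Γ and time shifts. We prove that d-separation is sound for all such programs with a unique invariant distribution if and only if Γ is amenable. The same equivalence holds for stratified programs under the perfect model semantics. For every non-amenable Γ, soundness fails in an acyclic program with three random clauses, strictly positive conditional probabilities and an almost surely unique solution. We also prove a finite counterpart for networks that uniformly forget their initial state. Over a hereditary class of bounded-degree graphs, the part of a d-separating set within a suitable bounded radius always gives approximate independence on average if and only if the class is hyperfinite.

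## 1. Introduction

This paper asks when graphical reasoning about independence in a probabilistic logic program (PLP) remains valid on an infinite domain. Such reasoning rests on a criterion of T. Verma and J. Pearl [1]. Throughout, every node counts as its own ancestor.

**Definition 1 (d-Separation).** *Let $X,Y,Z$ be pairwise disjoint sets of nodes in a directed acyclic graph. An inner node of a path is a **collider** if both of its edges on the path point into it. A path is **d-connecting** if no non-collider lies in $Z$ and every collider is an ancestor of a node in $Z$. The set $Z$ **d-separates** $X$ and $Y$ if no d-connecting path joins them.*

**Theorem 1 ([1]).** *In a finite Bayesian network, if $Z$ d-separates $X$ and $Y$, then $X$ and $Y$ are independent given $Z$.*

K. Rückschloß and F. Weitkämper [2] lifted this criterion to open universe PLPs. Their Corollary 1 derives the independence of definable sets of ground atoms from d-separation in all ground graphs. They do not bound the size of a domain, but their argument uses Theorem 1, as does their later independence oracle [3].

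On an infinite domain a program may fail to determine a distribution. We show that the inference can fail even when the program does determine one, and we identify the geometric property responsible. Our setting is a population that evolves in discrete time by local Boolean rules.

* For invariant rules and invariant sets over a finitely generated group, d-separation is sound exactly when the group is amenable (Theorem 2). This holds both for networks with a unique invariant distribution and for stratified networks under the perfect model semantics. So the inference is valid on the lattices $\mathbb Z^n$ and fails on the 4-regular tree. In particular, Corollary 1 of [2] does not hold for infinite domains.
* On finite domains Theorem 1 applies, but it may need observations that are arbitrarily far away. For networks that uniformly forget their initial state, over a hereditary class of bounded-degree graphs, observations within a suitable bounded radius suffice approximately and on average exactly when the class is hyperfinite (Theorem 3). This result assumes no symmetry.

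T. Hochsprung, J. Runge and A. Gerhardus [4] prove, under suitable assumptions, a d-separation Markov property for time series that start at minus infinity. For undirected lattice models the corresponding question is the global Markov property, which concerns the boundaries of infinite regions such as half-spaces. H. Föllmer [5] gave sufficient conditions for it, and R. Israel [6] gave counterexamples. R. Neal [7] showed that d-separation can fail for uniquely solvable equations with cycles. Our graphs have no cycles.

Our proofs borrow three ideas. The soundness proof is a finite-volume form of the entropy method of S. Goldstein et al. [8, 9]. The counterexample exploits the fact that, over a non-amenable group, local linear equations can outnumber their unknowns and still be independent. This phenomenon is due to D. Ornstein and B. Weiss [10] for free groups and to L. Bartholdi [11] in general. Finally, P. Rebeschini and R. van Handel [12] used a Peierls argument to show that conditioning can destroy the forgetting of initial states, and we use an argument of the same kind. To our knowledge, neither of the two equivalences was known.

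## 2. Formulation of the Problem

We use the programs of [2]. A program consists of universal constraints on the domain and of random clauses
$$(R:\alpha\leftarrow R_1,\dots,R_m)\Leftarrow C .$$
Here $R$ is a random atom, the $R_i$ are random literals, and $C$ is an existential formula about the domain. Given a domain, every ground instance that satisfies $C$ receives an independent Boolean error term, which is true with probability $\alpha$. The equation of a ground atom states that it is true exactly when some instance with this head has a true error term and a true body. A *context variable* $\{R:C\}$ denotes the set of instances of $R$ that satisfy $C$.

**Problem 1.** *Suppose that a program determines a distribution on an infinite domain. Does d-separation of context variables imply their conditional independence?*

**Problem 2.** *On a large finite domain, is it enough to condition on the nearby part of a d-separating set?*

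**Example 1.** Let flu spread along a contact graph, and let individuals who cough be isolated:
$$\begin{aligned}
&flu(P,S):\alpha\leftarrow\\
&(flu(P,S):\beta\leftarrow flu(P',S'),\neg isolated(P',S'))\Leftarrow contact(P,P')\wedge next(S',S)\\
&cough(P,S):\gamma\leftarrow flu(P,S)\\
&isolated(P,S):\delta\leftarrow cough(P,S).
\end{aligned}$$
Add the same four clauses with $measles$ and $rash$ in place of $flu$ and $cough$. The atoms $cough$, $rash$ and $isolated$ d-separate the flu atoms from the measles atoms. Problem 1 asks whether this proves that the two epidemics are independent, given the complete public record of a stationary population. Problem 2 asks whether a local record would do.

## 3. A Formalism for Dynamic Domains

### 3.1. Networks

We first describe the groundings to which our results apply.

**Definition 2 (Network).** *Let $G$ be a finite or countable graph of bounded degree, and let $T$ be $\mathbb Z$ or $\{1,\dots,t_{\max}\}$. A **cell** is a pair $(x,t)\in G\times T$. The distance of two cells is the maximum of their graph distance and their time difference.*

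*A **network of size $k$** over $G$ consists of a set $V\subseteq\{1,\dots,k\}\times G\times T$ of Boolean variables with equations*
$$\xi_v=f_v(\xi_{\mathrm{pa}(v)},U_v),\qquad v\in V .$$
*The $U_v$ are disjoint finite tuples from a family of independent Boolean error terms. The variable $v=(i,x,t)$ has **type** $i$ and **level** $(t,i)$, and levels are ordered lexicographically. The parents of $v$ must have lower level than $v$ and lie at distance at most $k$ from it.*

We write $p_v(\cdot\mid\xi_{\mathrm{pa}(v)})$ for the distribution of $f_v(\xi_{\mathrm{pa}(v)},U_v)$. The *family* of $v$ is $\{v\}\cup\mathrm{pa}(v)$. For $X\subseteq V$, the set $X(c,r)$ consists of the variables of $X$ within distance $r$ of the cell $c$.

**Definition 3 (Symmetry).** *Let $G$ be a Cayley graph of a finitely generated group $\Gamma$, and let $T=\mathbb Z$. A network is **$\Gamma$-symmetric** if left translation of cells by $\Gamma\times\mathbb Z$ preserves its variables, its equations and the distributions of its error terms.*

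If the translations come from automorphisms of the domain, as in Example 1 over a Cayley graph, then every context variable denotes an invariant set. We therefore study Problem 1 for invariant sets.

**Definition 4 (Amenable & Hyperfinite).** *The group $\Gamma$ is **amenable** if for every $\theta>0$ its Cayley graph has a non-empty finite set $F$ of vertices with at most $\theta|F|$ neighbours outside $F$. A class $\mathcal C$ of finite graphs is **hyperfinite** [13] if for every $\theta>0$ there is an $L$ such that every $G\in\mathcal C$ can be cut into components of at most $L$ vertices by deleting at most $\theta|G|$ edges. It is **hereditary** if it is closed under induced subgraphs.*

### 3.2. Semantics

We write $\mu_W$ for the marginal of a distribution $\mu$ on $W$, and $\|\cdot\|$ for total variation distance. A *step* is a pair $(K,M)$ of finite sets of variables such that every variable in $M$ has lower level than every variable in $K$, and all parents of $K$ lie in $K\cup M$. For a distribution $\pi$ on $M$ we put
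$$(\pi\otimes p_K)(\xi_{K\cup M}):=\pi(\xi_M)\prod_{v\in K}p_v(\xi_v\mid\xi_{\mathrm{pa}(v)}).$$

**Definition 5 (Realization).** *A distribution $\mu$ on $\{0,1\}^V$ is a **realization** if*
$$\mu_{K\cup M}=\mu_M\otimes p_K\quad\text{for every step }(K,M).\tag{1}$$
*Equivalently, given all lower levels, the variables on any level are independent with distributions $p_v$.*

A finite network has exactly one realization. An infinite network may have several, and for stratified programs logic programming selects one of them [14, 15].

**Definition 6 (Perfect Model).** *A network is **stratified** if its types are divided into ordered strata such that $f_v$ has no argument from a higher stratum and is increasing in its arguments from the stratum of $v$. Given the error terms, the **perfect model** is obtained by taking the least solution of each stratum in turn.*

Each least solution is the limit of the iteration that starts with all its variables false. Hence $\xi_v$ is a measurable function of the error terms of the ancestors of $v$. The distribution of the perfect model is therefore a realization, and it is invariant if the network is symmetric.

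**Definition 7 (Forgetting).** *Let $\varphi(n)\to0$. A network **forgets at rate $\varphi$** if the following holds for all $t$, all $n\ge1$ and all finite sets $W$ of variables with times at least $t$. Fix the variables with times at most $t-n$ and compute the later ones from the equations. Then any two choices of the fixed values give distributions of $\xi_W$ at distance at most $|W|\varphi(n)$.*

In this situation let $K$ consist of the ancestors of $W$ with times greater than $t-n$, and let $M:=\mathrm{pa}(K)\setminus K$. Then $(K,M)$ is a step. Taking mixtures, we obtain
$$\|(\pi\otimes p_K)_W-(\pi'\otimes p_K)_W\|\le|W|\varphi(n)\tag{2}$$
for all distributions $\pi,\pi'$ on $M$. In particular, such a network has at most one realization.

For finite $X$ and $Y$ we measure conditional dependence by
$$\mathrm{dep}(X,Y\mid Z):=\mathbb E\,\big\|\mu(\xi_X,\xi_Y\mid\xi_Z)-\mu(\xi_X\mid\xi_Z)\times\mu(\xi_Y\mid\xi_Z)\big\| .$$
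This number lies in $[0,1]$, increases with $X$ and $Y$, and vanishes exactly under conditional independence. We can now make Problem 2 precise.

**Definition 8 (Locality).** *We call d-separation **local** on a class $\mathcal C$ of finite graphs if for all $k$, $\varphi$, $r_0\ge0$ and $\varepsilon>0$ there is an $R$ with the following property. Let a finite network of size $k$ over some $G\in\mathcal C$, with $T=\{1,\dots,t_{\max}\}$, forget at rate $\varphi$, and let $Z$ d-separate $X$ and $Y$. Then for some $r\in[r_0,R]$ the mean of*
$$\mathrm{dep}\big(X(c,r_0),Y(c,r_0)\mid Z(c,r)\big)$$
*over all cells $c$ is at most $\varepsilon$.*

## 4. Reasoning about Independence on Dynamic Domains

### 4.1. Decoupling a Realization

**Definition 9 (Split).** *A **split** is a partition $V=A\sqcup B\sqcup Z$ such that every family lies in $A\cup Z$ or in $B\cup Z$.*

We use the moralization criterion [16]. Suppose that every node of a finite directed acyclic graph is an ancestor of $X\cup Y\cup Z$, and join any two members of a common family. Then $Z$ d-separates $X$ and $Y$ exactly when it separates them in the resulting undirected graph.

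**Lemma 1.** *Let $Z$ d-separate $X$ and $Y$, and let every variable be an ancestor of $X\cup Y\cup Z$. Then there is a split with $X\subseteq A$ and $Y\subseteq B$. If the network is symmetric and $X,Y,Z$ are invariant, the split can be chosen invariant.*

*Proof.* Join two variables outside $Z$ if they share a family. Let $A$ be the union of the components that meet $X$, and let $B$ be the union of the others. This construction commutes with translations.

Suppose that a path joins $X$ to $Y$ in this graph. Take the finitely many families that it uses, and add a directed path from the head of each to $X\cup Y\cup Z$. By the moralization criterion, this finite subgraph contains a d-connecting path between $X$ and $Y$. That path is also d-connecting in the whole graph, a contradiction. □

Fix a realization $\mu$ and a split. For $Q\subseteq V$ we define the *decoupling* $\nu^Q$, a distribution on $\{0,1\}^Q$. First draw $\xi_{Z\cap Q}$ from $\mu$. Then draw $\xi_{A\cap Q}$ and $\xi_{B\cap Q}$ independently from their conditional distributions given $\xi_{Z\cap Q}$.

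The decoupling agrees with $\mu$ on every family contained in $Q$. Moreover, $\nu^V=\mu$ holds exactly when $A$ and $B$ are independent given $Z$. For finite $W$ put
$$h_W(Q):=H_\mu(\xi_{A\cap W}\mid\xi_{Z\cap Q})+H_\mu(\xi_{B\cap W}\mid\xi_{Z\cap Q}),$$
where $H$ denotes entropy in bits. By martingale convergence, $h_W(Q)$ decreases to $h_W(V)$ as $Q$ increases to $V$.

**Lemma 2.** *If $W\subseteq Q\subseteq Q'$ and $W$ is finite, then $\|\nu^Q_W-\nu^{Q'}_W\|\le\sqrt{h_W(Q)-h_W(Q')}$.*

*Proof.* Use the same values of $Z$ in both constructions. The distance is then at most
$$\mathbb E\,\|\mu(\xi_{A\cap W}\mid\xi_{Z\cap Q})-\mu(\xi_{A\cap W}\mid\xi_{Z\cap Q'})\|$$
plus the same term for $B$. Let $\alpha$ and $\beta$ be the decreases of the two conditional entropies. By the inequalities of Pinsker and Jensen, the sum is at most $\sqrt{\alpha/2}+\sqrt{\beta/2}\le\sqrt{\alpha+\beta}$. □

The next lemma shows that the total violation of (1) by a decoupling is bounded by the size of a boundary.

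**Lemma 3.** *Let $Q$ be finite, and let $\partial Q$ be the set of its variables that have a parent outside $Q$. There are numbers $\iota_v\ge0$ for $v\in Q\setminus\partial Q$, with $\sum_v\iota_v\le|\partial Q|$, such that every step with $K\cup M\subseteq Q$ satisfies*
$$\|\nu^Q_{K\cup M}-\nu^Q_M\otimes p_K\|^2\le\sum_{v\in K}\iota_v .$$

*Proof.* Write $\nu=\nu^Q$ and order $Q$ by level, breaking ties arbitrarily. For $v\in Q\setminus\partial Q$ define the conditional mutual information
$$\iota_v:=I_\nu(\xi_v;\xi_{Q_{<v}}\mid\xi_{\mathrm{pa}(v)}).$$
Let $\Sigma:=\sum_{v\in Q\setminus\partial Q}H(\xi_v\mid\xi_{\mathrm{pa}(v)})$. This sum is the same for $\mu$ and $\nu$, because they agree on families. Making two sets conditionally independent while keeping their conditional distributions cannot decrease entropy. Hence the chain rule gives
$$\Sigma\le H_\mu(\xi_Q)\le H_\nu(\xi_Q)\le|\partial Q|+\Sigma-\sum_v\iota_v ,$$
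where the first inequality uses that $\mu$ is a realization. This bounds $\sum_v\iota_v$.

For $v\in K$, the conditional distribution of $\xi_v$ given its parents under $\nu$ is $p_v$. So the relative entropy of $\nu_{K\cup M}$ with respect to $\nu_M\otimes p_K$ equals
$$\sum_{v\in K}I_\nu(\xi_v;\xi_{M\cup K_{<v}}\mid\xi_{\mathrm{pa}(v)})\le\sum_{v\in K}\iota_v .$$
Pinsker's inequality completes the proof. □

### 4.2. Populations with Small Boundaries

**Lemma 4.** *Let $\Gamma$ be amenable. For an invariant realization and an invariant split of a $\Gamma$-symmetric network, $\nu^V$ is an invariant realization.*

*Proof.* Invariance follows from the construction. Fix a step $(K,M)$ and $\varepsilon>0$, and put $W:=K\cup M$. Choose a finite $Q_0\supseteq W$ with $h_W(Q_0)-h_W(V)\le\varepsilon^2$.

Multiplying the sets of Definition 4 by long time intervals gives finite sets $F_n$ of cells such that, for each $r$, all but $o(|F_n|)$ cells of $F_n$ have their $r$-ball inside $F_n$. Let $Q_n$ be the set of variables in $F_n$. Then $|\partial Q_n|=o(|F_n|)$, and at least $(1-o(1))|F_n|$ translations $\tau$ satisfy $\tau Q_0\subseteq Q_n$. Each variable lies in $\tau K$ for at most $|K|$ translations. So for large $n$, one of these $\tau$ satisfies $\sum_{v\in\tau K}\iota_v\le\varepsilon^2$, where the $\iota_v$ come from Lemma 3 for $Q_n$.

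Put $Q:=\tau^{-1}Q_n\supseteq Q_0$. Invariance and Lemma 3 give $\|\nu^Q_W-\nu^Q_M\otimes p_K\|\le\varepsilon$. Lemma 2 gives $\|\nu^Q_W-\nu^V_W\|\le\varepsilon$. Therefore $\|\nu^V_W-\nu^V_M\otimes p_K\|\le3\varepsilon$, which proves (1). □

**Proposition 1.** *Consider a $\Gamma$-symmetric network with $\Gamma$ amenable. Suppose that $\mu$ is its only invariant realization, or that the network is stratified and $\mu$ is the distribution of its perfect model. If $X,Y,Z$ are invariant and $Z$ d-separates $X$ and $Y$, then $X$ and $Y$ are independent given $Z$ under $\mu$.*

*Proof.* Restrict the network to the set $V'$ of ancestors of $X\cup Y\cup Z$, and take the split of Lemma 1. By Lemma 4, the decoupling $\nu$ of $\mu_{V'}$ is an invariant realization of the restricted network. It suffices to show that $\nu=\mu_{V'}$.

In the first case we extend $\nu$ to $V$. Draw $\xi_{V'}$ from $\nu$, set the other variables with times at most $-n$ to false, and compute the remaining ones with fresh error terms. The resulting distribution $\pi_n$ is $\Gamma$-invariant and satisfies (1) whenever $K$ lies after time $-n$. Moreover, $\pi_{n+1}$ is the shift of $\pi_n$ by one time step. So any weak limit point of $(\pi_1+\dots+\pi_n)/n$ is an invariant realization that extends $\nu$. By uniqueness it equals $\mu$.

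In the second case, before restricting to $V'$, we turn the error terms into parentless variables of new types, placed in a new lowest stratum. Each new variable has only one neighbour, so d-separation is preserved. Since $\nu$ is a realization, it gives the error terms their prescribed product distribution, and it satisfies the remaining equations almost surely.

Suppose that, $\nu$-almost surely, the strata below a given one agree with the perfect model of these error terms. The given stratum solves its equations, so it dominates their least solution. But $\nu$ and $\mu$ give every single variable the same probability. Hence the stratum equals the least solution almost surely. Induction on the strata gives $\nu=\mu_{V'}$. □

**Proposition 2.** *On every hyperfinite class $\mathcal C$ of graphs of uniformly bounded degree, d-separation is local.*

*Proof.* Fix $k,\varphi,r_0$ and $\varepsilon\le1$, and put $\delta:=\varepsilon/4$. Let $m(r)$ bound both the number of cells and the number of variables in a ball of radius $r$.

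We first define radii $r_0\le r_1\le\cdots$ that do not depend on the network. Given $r_j$, choose $n\ge1$ with $m(r_j)\varphi(n)\le\delta$, and put
$$s:=r_j+k^2(2r_j+n),\qquad\theta:=\frac{\delta^2}{k\,m(s)} .$$
Given a partition of the cells into blocks, call a cell *deep* if its $s$-ball lies in its block. Cut $G$ as in Definition 4 with a sufficiently small parameter, and cut time into long intervals. Since degrees are bounded, this gives blocks of bounded diameter for which all but a fraction $\theta$ of the cells are deep. Let $r_{j+1}\ge r_j$ bound this diameter for all $G\in\mathcal C$ and all $t_{\max}$. Finally, put $J:=\lceil m(r_0)/\delta^2\rceil$ and $R:=r_J$.

Now take a network and a d-separated triple. Restrict the network to the ancestors of $X\cup Y\cup Z$, which preserves the rate of forgetting, and take the split of Lemma 1. Put
$$h_c(r):=H(\xi_{X(c,r_0)}\mid\xi_{Z(c,r)})+H(\xi_{Y(c,r_0)}\mid\xi_{Z(c,r)}).$$
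This quantity decreases in $r$ and lies in $[0,m(r_0)]$. So for some $j<J$ the mean of $h_c(r_j)-h_c(r_{j+1})$ is at most $\delta^2$. We use $r:=r_j$ and the corresponding $n,s,\theta$ and blocks.

Let $c=(x,t)$ be deep, and let $Q$ be the set of variables in its block. Put $W:=X(c,r_0)\cup Y(c,r_0)\cup Z(c,r)$. Let $K_c$ consist of the ancestors of $W$ with times greater than $t-r-n$, and let $M_c:=\mathrm{pa}(K_c)\setminus K_c$. The set $K_c$ meets at most $k(2r+n)$ levels. Hence $K_c\cup M_c$ lies within distance $s$ of $c$, and so in $Q$.

We pass from $\mu_W$ to $(\nu^Q_{M_c}\otimes p_{K_c})_W$ by (2), then to $\nu^Q_W$ by Lemma 3, and then to $\nu^W$ by Lemma 2. Since $Z\cap Q\subseteq Z(c,r_{j+1})$, this yields
$$\mathrm{dep}\big(X(c,r_0),Y(c,r_0)\mid Z(c,r)\big)=\|\mu_W-\nu^W\|\le\delta+\Big(\sum_{v\in K_c}\iota_v\Big)^{1/2}+\big(h_c(r_j)-h_c(r_{j+1})\big)^{1/2}.$$

Boundary variables lie in cells that are not deep. So the sum of the $\iota_v$ over all blocks is at most $k\theta$ times the number of cells. Each variable lies in at most $m(s)$ of the sets $K_c$. By Jensen's inequality, the mean dependence is at most
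$$\theta+\delta+\sqrt{k\theta\,m(s)}+\delta\le\varepsilon .\qquad\square$$

**Example 2.** In Example 1, let the contact graph have degree at most $\kappa$, and let $2\kappa\beta<1$. The past can affect a cell only through a chain of transmission clauses with true error terms. A chain of length $n$ ends in a given cell with probability at most $(2\kappa\beta)^n$. So the network forgets exponentially fast and has a unique realization. By Proposition 1, on $\mathbb Z^2$ the two epidemics are independent given the public record.

### 4.3. A Protocol without a First Round

We turn to the counterexamples. For $0<\eta<1/2$, let $\mathbf P_\eta$ be the program with the clauses
$$\begin{aligned}
(val(I):\tfrac12\leftarrow)&\Leftarrow coin(I)\\
(val(I):\eta\leftarrow)&\Leftarrow\neg coin(I)\\
(val(I):1-\eta\leftarrow\neg val(J))&\Leftarrow wire(J,I).
\end{aligned}$$
Its universal constraints say that $wire$ is contained in a strict partial order $\prec$, which makes the program acyclic, and that
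$$wire(J,I)\wedge\neg public(J)\rightarrow\big(alice(I)\leftrightarrow alice(J)\big).\tag{3}$$

A domain is thus a circuit. Each element belongs to Alice or otherwise to Bob. Our coins will have no incoming wires, so they are fair bits. Every other element is a gate that computes the NAND of its inputs, unless one of its error terms takes its unlikely value. In that case we call the gate *faulty*. All conditional probabilities lie strictly between 0 and 1.

Consider the context variables
$$\begin{aligned}
X&:=\{val(I):alice(I)\wedge\neg public(I)\},\\
Y&:=\{val(I):\neg alice(I)\wedge\neg public(I)\},\\
Z&:=\{val(I):public(I)\}.
\end{aligned}$$
In every domain, $Z$ d-separates $X$ and $Y$. Indeed, a path from $X$ to $Y$ contains an edge between different owners. By (3), the tail of this edge is public, so it is a non-collider in $Z$.

For finite circuits, Theorem 1 now expresses a familiar fact: two parties with independent coins cannot create a shared secret by public discussion (see U. Maurer [17]). We build a discussion with an infinite past in which they do share one. It rests on a way to verify a guess for $a+b$ without revealing $a$.

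Call $g\in\mathbb F_2^N$ *balanced* if its Hamming weight $|g|$ differs from $N/2$ by at most $N^{2/3}$. By Chebyshev's inequality, a uniform vector is balanced with probability tending to 1 as $N\to\infty$.

**Lemma 5.** *For large $N$ there are linear maps $\sigma_g$ on $\mathbb F_2^N$, one for each $g\in\mathbb F_2^N$, with a common target space and the following properties.*

*i) If $a+b$ is balanced and $\sigma_g(a)=\sigma_g(b+g)$, then $g=a+b$.*

*ii) If $g$ is balanced, then $\dim\ker\sigma_g\ge N/4$.*

*Proof.* Fewer than $(N+1)^{2N^{2/3}}$ non-zero vectors have weight at most $2N^{2/3}$. By a union bound over a random matrix, some matrix $\Theta$ with $\lceil2N^{2/3}\log_2(N+1)\rceil=o(N)$ rows annihilates none of them. Put $\sigma_g(u):=(g\wedge u,\Theta u)$ if $g$ is balanced, where $\wedge$ is taken coordinatewise, and $\sigma_g(u):=(u,\Theta u)$ otherwise. For balanced $g$ the kernel has dimension at least $N/2-o(N)$, which gives ii).

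In i), the vector $u:=a+b+g$ lies in $\ker\sigma_g$. If $g$ is not balanced, then $u=0$. If $g$ is balanced, then $u$ and $g$ have disjoint supports, so $|u|=|a+b|-|g|\le2N^{2/3}$. As $\Theta u=0$, we again obtain $u=0$. □

Fix a graph $G$, a radius $\rho$ and a bound $D$ on the size of the $\rho$-balls of $G$. Let $T=\mathbb Z$. The *inputs* of $c=(x,t)$ are the cells $(x',t-1)$ with $x'$ at distance at most $\rho$ from $x$. We denote their set by $\mathrm{In}(c)$ and put $c^+:=\{c\}\cup\mathrm{In}(c)$.

Every cell contains the following coins: a vector $a_c\in\mathbb F_2^N$ private to Alice, a vector $b_c\in\mathbb F_2^N$ private to Bob, and a public $N\times N$ matrix $C_{cy}$ for each $y\in\mathrm{In}(c)$. We write
$$d_c:=a_c+b_c,\qquad\ell_c(a):=a_c+\sum_{y\in\mathrm{In}(c)}C_{cy}a_y .$$
The task of the cell is to publish an output $e_c$ equal to $d_c$.

**Definition 10 (The Noisy Network).** *Each cell contains a NAND circuit for the following protocol.*

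*1.) Alice publishes $\ell_c(a)$ and Bob publishes $\ell_c(b)$.*

*2.) Alice publishes the guess $g_c:=\ell_c(a)+\ell_c(b)+\sum_{y\in\mathrm{In}(c)}C_{cy}e_y$.*

*3.) Alice publishes $\sigma_{g_c}(a_c)$ and Bob publishes $\sigma_{g_c}(b_c+g_c)$.*

*4.) If these two values agree, both publish the zero vector, and Alice publishes $e_c:=g_c$. Otherwise they publish $a_c$ and $b_c$, and Alice publishes their sum as $e_c$.*

Each party reads only its own values and public ones, so (3) holds. We number the elements of a cell in topological order and let $\prec$ compare levels. The result is a grounding of $\mathbf P_\eta$, and it is a network whose size is bounded in terms of $N$, $D$ and $\rho$. Over a Cayley graph we use translates of one circuit, so the network is symmetric.

Call a cell *good* if $d_c$ is balanced and none of its gates is faulty, and *bad* otherwise. Cells are bad independently. Let $\varepsilon$ be the largest probability of a cell being bad. For fixed $D$, we can make $\varepsilon$ arbitrarily small by choosing first $N$ large and then $\eta$ small. The protocol has three properties.

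* **(P1)** The variables of $c$ are functions of the error terms of $c$ and of $a_y,b_y,e_y$ for $y\in\mathrm{In}(c)$.
* **(P2)** If $c$ is good, then $e_c=d_c$.
* **(P3)** If all cells of $c^+$ are good, then the public variables of $c$ are functions of $C$, $d$, $\ell_c(a)$ and $\sigma_{d_c}(a_c)$.

Property (P1) is immediate. Property (P2) follows from Lemma 5 i), and it holds whatever values the inputs carry. For (P3), note that $\ell_c(b)=\ell_c(a)+\ell_c(d)$, and that $e_y=d_y$ for all inputs gives $g_c=d_c$. So both messages in step 3 equal $\sigma_{d_c}(a_c)$, and step 4 publishes only zeros and $d_c$.

**Lemma 6.** *If $D\varepsilon\le1/2$, the noisy network forgets at rate $2^{1-n}$. Almost surely its equations have exactly one solution, and the distribution of this solution is its only realization.*

*Proof.* A chain of bad cells $c_1\in\mathrm{In}(c)$, $c_2\in\mathrm{In}(c_1),\dots,c_{n-1}\in\mathrm{In}(c_{n-2})$ exists with probability at most $(D\varepsilon)^{n-1}\le2^{1-n}$. If there is none, then by (P1) and (P2) the values in $c$ do not depend on the values fixed $n$ or more time steps earlier. This gives the rate.

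Almost surely, every cell has an $n$ for which there is no such chain. So computations started ever earlier stabilize in every cell, whatever their initial values. Their limit is a solution, and every solution equals it. In this limit each variable is a function of the error terms of its ancestors, so its distribution is a realization. By (2) there is no other. □

For the perfect model semantics we let each cell keep a set of candidates for $d_c$.

**Definition 11 (The Stratified Network).** *Use the same coins, and let Alice and Bob publish $\ell_c(a)$ and $\ell_c(b)$ without error. For every $g\in\mathbb F_2^N$ and every $s$ in the target space of the $\sigma_g$, add the public variables*
$$\begin{aligned}
\mathit{poss}_{c,g}&=\bigvee_{(g_y)}\ \bigwedge_{y\in\mathrm{In}(c)}\mathit{acc}_{y,g_y},\\
\mathit{sayA}_{c,g,s}&=\mathit{poss}_{c,g}\wedge[\sigma_g(a_c)=s],\\
\mathit{sayB}_{c,g,s}&=\mathit{poss}_{c,g}\wedge[\sigma_g(b_c+g)=s],\\
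\mathit{acc}_{c,g}&=\bigvee_s\mathit{sayA}_{c,g,s}\wedge\mathit{sayB}_{c,g,s}.
\end{aligned}$$
*The first disjunction runs over the families $(g_y)$ with $g=\ell_c(a)+\ell_c(b)+\sum_yC_{cy}g_y$. The network stores the negations of these four kinds of variables as its top stratum.*

The equations of the top stratum are increasing in that stratum. Because we store negations, the perfect model corresponds to the greatest solution of the displayed equations. Over a Cayley graph this is the grounding of a stratified program with one predicate per type, fair probabilistic facts and clauses of probability 1.

Here $X$ consists of the $a_c$, $Y$ consists of the $b_c$, and $Z$ contains all other variables. Let Bob own the variables $b_c$, $\ell_c(b)$ and $\mathit{sayB}$, and let Alice own the rest. Then (3) holds, so $Z$ d-separates $X$ and $Y$.

Call $c$ good if $d_c$ is balanced. Let $e_c:=\{g:\mathit{acc}_{c,g}\text{ is true}\}$, and identify a singleton with its element. Setting $\mathit{poss}_{c,g}=\mathit{acc}_{c,g}=[g=d_c]$ gives a solution, so $d_c\in e_c$ in the greatest solution. By Lemma 5 i), a good cell accepts no other candidate. This is (P2). If all inputs of $c$ are good, then $\mathit{poss}_{c,g}=[g=d_c]$, which gives (P3). Property (P1) is again immediate.

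### 4.4. Secrecy on Expanding Graphs

For $L\le\infty$, call $G$ *$L$-expanding* if every finite set $F$ of at most $L$ vertices has at least $7|F|$ vertices in its $\rho$-neighbourhood. Treating each time separately, we then have $|\mathrm{In}(F)|\ge7|F|$ for every finite set $F$ of at most $L$ cells.

**Lemma 7.** *For all $D$ and $\theta>0$ there are $N$ and $\eta$ such that $\varepsilon\le\min(\theta,1/(2D))$ and the following holds in both networks. If $G$ is $L$-expanding, $o$ is a cell and $\mathcal W$ is a finite set of at most $L$ cells, then no function of the public variables in $\mathcal W$ equals $a_o$ with probability greater than $\theta$.*

*Proof.* We may assume $D\varepsilon\le1/2$, so that almost surely there is no infinite backward chain of bad cells. Link every cell to its inputs, and call two cells *close* if they are at most two links apart. Each cell has at most $2D$ links, so it is close to at most $E:=(2D+1)^2$ cells, itself included. Let $\Lambda$ be the set of cells that are close to a bad cell. Put
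$$S_y:=\{0\}\ \text{ for }y\in\Lambda,\qquad S_y:=\ker\sigma_{d_y}\ \text{ for }y\notin\Lambda .$$
In the second case $\dim S_y\ge N/4$. Let $\omega$ consist of $d$, $C$ and the error terms of the gates. Then $a$ is independent of $\omega$, and $\Lambda$ and the $S_y$ depend only on $d$ and these error terms.

*Step 1: reduction to linear observations.* We give the observer $\omega$, all cosets $a_y+S_y$, and the values $\ell_c(a)$ for $c\in\mathcal W$. These data determine the public variables in $\mathcal W$, as we now check.

They determine $a_y$ and $b_y$ for $y\in\Lambda$. They also determine every output $e_y$. For good $y$ this is (P2). For bad $y$ we have $y^+\subseteq\Lambda$, so it follows from (P1) by induction along the finite backward chains of bad cells. Now let $c\in\mathcal W$. If $c^+$ contains a bad cell, then $c^+\subseteq\Lambda$ and (P1) applies. Otherwise (P3) applies.

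Only finitely many of the $a_y$ matter from here on. Given the data, they are uniformly distributed on a coset of
$$\mathcal K:=\Big\{u\in\prod_yS_y:\ \ell_c(u)=0\text{ for all }c\in\mathcal W\Big\}.$$
Call $o$ *exposed* if $o\in\Lambda$ or if the projection of $\mathcal K$ to $S_o$ is not onto. This event depends only on $\omega$. If $o$ is not exposed, then $a_o$ is conditionally uniform on at least $2^{N/4}$ values. So any guess is correct with probability at most $2^{-N/4}+\mathbb P(o\text{ is exposed})$.

*Step 2: a connected witness.* Suppose that the projection is not onto. Then some non-zero linear form on $S_o$ vanishes on $\mathcal K$. By duality, this form equals $\sum_c\lambda_c\cdot\ell_c(u)$ on $\prod_yS_y$, for suitable vectors $\lambda_c\in\mathbb F_2^N$ that vanish outside $\mathcal W$. The coefficient of $u_y$ in this sum is
$$\psi_y:=\lambda_y+\sum_{c:\,y\in\mathrm{In}(c)}C_{cy}^{\top}\lambda_c .$$
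Hence
$$\psi_y\perp S_y\text{ for all }y\ne o,\qquad\psi_o\not\perp S_o.\tag{4}$$

Choose $\lambda$ satisfying (4) with minimal support $F\subseteq\mathcal W$. Join $c,c'\in F$ if $c^+$ and $c'^+$ meet. The vector $\psi_y$ depends only on those $\lambda_c$ with $y\in c^+$. So some $c\in F$ has $o\in c^+$, and all such $c$ lie in one component. Restricting $\lambda$ to this component leaves $\psi_o$ unchanged, and it either leaves any other $\psi_y$ unchanged or makes it zero. By minimality, $F$ is this component.

It follows that $F\cup\{o\}$ is connected under closeness. If $|F|=n$, then $F\cup\{o\}$ is the range of a walk from $o$ with $2n$ steps between close cells. So there are at most $E^{2n}$ candidates for $F$ of size $n$.

*Step 3: the probability of a given witness.* Fix such a candidate. We have $7n\le|\mathrm{In}(F)|\le Dn$.

Suppose that at least $n$ cells of $\mathrm{In}(F)$ lie in $\Lambda$. Then at least $n/E$ of the at most $DEn$ cells close to $\mathrm{In}(F)$ are bad. This has probability at most $2^{DEn}\varepsilon^{n/E}$.

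Otherwise $\mathrm{In}(F)\setminus(\Lambda\cup\{o\})$ has at least $5n$ cells. Condition on $d$ and on the error terms of the gates, and fix $\lambda$ with support $F$. The vectors $\psi_y$ for $y\in\mathrm{In}(F)$ are then independent and uniform: they involve disjoint sets of matrices, and each contains a term $C_{cy}^\top\lambda_c$ with $\lambda_c\ne0$. So (4) has probability at most $2^{-5nN/4}$. There are at most $2^{nN}$ choices of $\lambda$, which gives a total of at most $2^{-nN/4}$.

Altogether,
$$\mathbb P(o\text{ is exposed})\le E\varepsilon+\sum_{n\ge1}E^{2n}\big(2^{DEn}\varepsilon^{n/E}+2^{-nN/4}\big).$$
For fixed $D$, this bound tends to 0 as $N\to\infty$ and $\varepsilon\to0$. It does not depend on $G$, $L$, $o$ or $\mathcal W$. □

**Lemma 8.** *For any joint distribution of the variables and any $Z'\subseteq Z$ containing the output $e_o$,*
$$\mathrm{dep}(a_o,b_o\mid Z')\ \ge\ \mathbb P(e_o=a_o+b_o)-\sup_f\mathbb P\big(f(\xi_{Z'})=a_o\big).$$

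*Proof.* Consider the event $a_o+b_o=e_o$. If $a_o$ and $b_o$ are redrawn independently given $\xi_{Z'}$, its conditional probability is at most $\max_u\mathbb P(a_o=u\mid\xi_{Z'})$. The expectation of this maximum is the supremum in the statement. □

**Remark 1.** If the protocol had a first round and no faults, the first messages $\ell_c(a)$ would reveal Alice's coins, and each round would then reveal the coins of the next. This agrees with Theorem 1. Lemma 7 shows that, on an expanding graph, an observer without access to a first round usually cannot start this decoding.

### 4.5. The Two Dichotomies

We can now answer Problem 1 for symmetric networks.

**Theorem 2.** *For a finitely generated group $\Gamma$, the following are equivalent.*

*i) $\Gamma$ is amenable.*

*ii) In every $\Gamma$-symmetric network with exactly one invariant realization, d-separation of invariant sets implies their conditional independence in that realization.*

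*iii) In every stratified $\Gamma$-symmetric network, d-separation of invariant sets implies their conditional independence in the distribution of the perfect model.*

*If $\Gamma$ is not amenable, then for every $\theta>0$ there is an $\eta$ such that ii) fails for the context variables $X,Y,Z$ in a grounding of $\mathbf P_\eta$. This grounding almost surely has exactly one solution, forgets at rate $2^{1-n}$, and has finite sets of coins $X_0\subseteq X$ and $Y_0\subseteq Y$ with $\mathrm{dep}(X_0,Y_0\mid Z)\ge1-2\theta$.*

*Proof.* Proposition 1 shows that i) implies ii) and iii).

Suppose that $\Gamma$ is not amenable. Then for some $h>0$ every finite set $F$ in its Cayley graph has at least $h|F|$ neighbours outside $F$. Choose $\rho$ with $(1+h)^\rho\ge7$, so that the graph is $\infty$-expanding. We may assume $\theta<1/2$. Build both networks with the parameters of Lemma 7.

By martingale convergence, the bound of Lemma 7 extends from finite sets $\mathcal W$ to all public variables. By (P2), $e_o=a_o+b_o$ with probability at least $1-\theta$. So Lemma 8 gives
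$$\mathrm{dep}(a_o,b_o\mid Z)\ge1-2\theta>0$$
in both networks, although $Z$ d-separates $X$ and $Y$. By Lemma 6, the noisy network refutes ii) and has the stated properties. The stratified network refutes iii). □

**Corollary 1.** *There are an acyclic program in the sense of [2] and context variables $X,Y,Z$ such that $Z$ d-separates $X$ and $Y$ in every domain, but $X$ and $Y$ are dependent given $Z$ on a countable domain where the equations almost surely have a unique solution.*

The same construction answers Problem 2.

**Theorem 3.** *Let $\mathcal C$ be a hereditary class of finite graphs of uniformly bounded degree. Then d-separation is local on $\mathcal C$ if and only if $\mathcal C$ is hyperfinite.*

*If $\mathcal C$ is not hyperfinite, then for every $\theta>0$ there are $k$ and $\eta$ with the following property. For every $R$, some finite grounding of $\mathbf P_\eta$ is a network of size $k$ over a graph in $\mathcal C$, forgets at rate $2^{1-n}$, and gives $\mathrm{dep}(X(c,0),Y(c,0)\mid Z(c,r))$ a mean of at least $1-3\theta$ for every $r\le R$.*

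*Proof.* One direction is Proposition 2. For the other, let $\kappa$ bound the degrees and suppose that $\mathcal C$ is not hyperfinite.

Assume that for every $h>0$ there is an $L$ such that each non-empty graph in $\mathcal C$ has a non-empty set $F$ of at most $L$ vertices with at most $h|F|$ outgoing edges. Since $\mathcal C$ is hereditary, we could remove such sets one after another, deleting at most $h|G|$ edges in total. Then $\mathcal C$ would be hyperfinite.

So there is an $h>0$ such that, for every $L$, some non-empty $G\in\mathcal C$ has the following property: every set $F$ of at most $7L$ vertices has at least $(h/\kappa)|F|$ neighbours outside $F$. Choose $\rho$ with $(1+h/\kappa)^\rho\ge7$. Then this graph is $L$-expanding. The radius $\rho$ and the bound $D:=(\kappa+1)^\rho$ do not depend on $L$. Hence neither do the parameters $N,\eta$ of Lemma 7 or the size $k$ of the noisy network.

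Given $R$, let $L:=(\kappa+1)^R(2R+1)$, which bounds the number of cells in an $R$-ball. Build the noisy network over an $L$-expanding $G\in\mathcal C$ and keep only the times $1,\dots,t_{\max}$. This is a finite grounding of $\mathbf P_\eta$. Deleting the wires from time 0 has the same effect as fixing all variables at time 0 to true, so the rate of forgetting is unchanged.

Let $o$ be a cell with time $t>R$. On its $R$-ball, the distribution of the finite network differs from that of the network with $T=\mathbb Z$ by at most $kL\,2^{1-t+R}$. By (P2) and Lemmas 7 and 8,
$$\mathrm{dep}\big(a_o,b_o\mid Z(o,r)\big)\ge1-2\theta-2kL\,2^{1-t+R}\qquad\text{for all }r\le R .$$
The coins $a_o$ and $b_o$ lie in $X(o,0)$ and $Y(o,0)$. So for large $t_{\max}$ the mean dependence is at least $1-3\theta$. For $\theta<1/3$, this contradicts locality. □

## 5. Conclusion

We studied whether d-separation of definable sets implies independence when a program runs on a population over an infinite past. For symmetric networks with local rules, the answer is positive exactly for amenable groups, whether the distribution is determined by uniqueness or by the perfect model semantics. On every non-amenable group the inference fails even with strictly positive probabilities, an almost surely unique solution and exponential forgetting.

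On hereditary classes of finite bounded-degree graphs, hyperfiniteness plays the same role for conditioning within a bounded radius in uniformly forgetting networks. This matters for inference and causal structure discovery whenever a large separating set is replaced by its nearby part. Over expanding populations, fast forgetting alone does not justify that replacement.

Proposition 1 is restricted to invariant sets, and we leave open which other sets can be admitted over an infinite amenable group. Our noisy counterexample needs a small value of $\eta$. It would be interesting to determine, for a given non-amenable population and network size, how much noise restores soundness.
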